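# Memory-Optimal Division-Free Convolutions: When Can a Transform Beat the Herringbone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Microcontrollers can run a convolution layer by writing its output over its input. The herringbone order of Gural & Murmann minimizes the memory this takes among direct convolutions, but Winograd and Fourier methods store combinations of pixels and escape that proof. This paper characterizes the minimum over all exact division-free programs that take the weights as variables, with one register per scalar and unlimited time. The answer depends on the padding. With valid or zero padding, for any dimension, kernel, stride and dilation, no such program beats the best direct convolution by more than one register. On $n\times n$ images with equal input and output depth, reflect and replicate padding need the same line buffer as zero padding, to leading order. With circular padding transforms do win, by an amount that depends on the available constants. For fixed kernel size and depth, the extra memory is $O(1)$ over the reals and $\Theta(\sqrt{\varphi(n)})$ over the rationals, where $\varphi$ is Euler's function, against $\Omega(n)$ for direct convolution. We also show that a two-layer residual block needs two line buffers to leading order, and that for generic weights a single division removes a layer's extra memory altogether.

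## 1. Introduction

On devices with a few kilobytes of RAM, the storage for activations often decides which convolutional networks can be deployed. A designer whose network does not fit needs to know whether a better algorithm could help or the network has to shrink.

Gural & Murmann (2019) settled this for valid-padded direct convolution, in which an input pixel is kept until all outputs that use it are finished. Their herringbone order alternates between rows and columns, and an isoperimetric inequality shows that it is optimal. They set transform methods aside in a footnote, suggesting that information theory prevents any further saving.

Counting information, however, only forces memory to be as large as the input or the output, and the herringbone's peak can exceed both. A transform method might store a better basis, pack several pixels into one register, or use the weight storage as scratch space. We therefore ask: for which layers can re-encoding the activations save memory, and how much?

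This paper answers the question for exact programs that never divide by a weight or an activation. It contributes (1) a formula for the minimum memory of a layer, (2) a proof that direct convolution is within one register of this minimum under valid or zero padding, (3) matching bounds for the other standard paddings and for residual blocks, summarized in Table 1, and (4) a proof that the ban on division is needed. The footnote's conclusion thus holds for the methods it names, but for an algebraic reason, and it does not extend to circular padding.

*Table 1.* Minimum extra registers for division-free programs on an $n\times n$ image with $f$ channels, kernel size $k=2r+1\ge 3$ and $n>3r$.

| Layer | Extra registers |
|---|---|
| Zero, reflect or replicate padding | $frn+O(fr^2)$ |
| Circular padding, complex constants | $f-1$ |
| Circular padding, real constants | $2f-1$ |
| Circular padding, rational constants | $\Theta\big(f\min\{\varphi(n),\,k\sqrt{\varphi(n)}\}\big)$ |
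| Two-layer residual block, zero padding | $2frn+O(fr^2)$ |

## 2. Related Work

The closest work concerns direct convolution. Busoye et al. (2026) correct the closed form of Gural & Murmann (2019), extend the traversal to general layers, and find the smallest workspace for a row-major layout. Neither paper's proofs cover Winograd (Lavin & Gray, 2016) or FFT methods (Vasilache et al., 2014). The distinction matters, since encoded storage is known to beat dependency-counting bounds in other cost models (Marszalik, 2026).

There are also general results on in-place computation. A fixed square matrix over a field can be applied with no extra registers (Burckel et al., 2014). Dumas & Grenet (2024) run fast bilinear formulas in place when the output has its own storage. Cook et al. (2025) overwrite a vector with a matrix-vector product over a finite field using catalytic memory, which is borrowed and later restored (Buhrman et al., 2014). Andersson & Yehudayoff (2025) prove space lower bounds for convolution of a stream, where the input order is prescribed. We know of no published lower bound for in-place convolution layers that allows re-encoding.

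Our proofs draw on several existing ideas. Taylor expansion of a program goes back to Strassen (1973), and Abelson (1980) used mixed second derivatives to bound information transfer. The object in Lemma 3.1 is the intrinsic derivative of Porteous (1971). Growth of subspaces under a family of linear maps is known as dimension expansion (see Li et al., 2022), and Lemma 3.3 is the monotonicity argument of Dvir & Shpilka (2011) and Dvir & Wigderson (2010). Lemma 3.4 adapts the classical bandwidth bound for grids (Chvátalová, 1975). Lemma 3.6 is a linear relative of the displacement argument of Coulhon & Saloff-Coste (1993).

## 3. Memory-Optimal Division-Free Convolutions

A direct convolution consumes its input one pixel at a time. A general program may consume it one direction at a time, in any basis. Section 3.3 shows that this is the only additional freedom, and the remaining sections determine what it is worth in each case.

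### 3.1. Notation

A layer over a field $K$ has $P$ input pixels with $a$ channels and $Q$ output pixels with $b$ channels. It computes

$$y=T(\theta)x,\qquad T(\theta)=\sum_t S_t\otimes\theta_t .$$

Each "tap" $S_t:K^P\to K^Q$ shifts a one-channel image according to the padding rule, and $\theta_t$ is a $b\times a$ matrix of independent weights. We omit biases and treat ReLU in Section 4.1.

Let $\mathcal S$ be the span of the taps. For a space $\mathcal A$ of linear maps and a subspace $U$, let $\mathcal AU$ be the span of all $Au$ with $A\in\mathcal A$ and $u\in U$. We assume $\mathcal SK^P=K^Q$. For the layers below this just means that no output sees only zero padding. A "flag" in a $p$-dimensional space is a chain $U_0\subset\dots\subset U_p$ with $\dim U_i=i$.

A "same-size" layer has input and output pixels $[0,n-1]^2$, depth $a=b=f$, and kernel size $k=2r+1\ge3$. Its taps are $(S_tx)_u=\tilde x_{u+t}$ for $t\in[-r,r]^2$, where $\tilde x$ is the padded image. Throughout, $\kappa=k-1$.

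### 3.2. Assumptions for Memory Optimality

A register holds one element of $K$. There are $M$ "working" registers, which start with the input followed by zeros. There are also "borrowed" registers, which hold the weights and any amount of unrelated data. These are not counted, and they may be overwritten provided they are restored.

A program is a finite sequence of steps. Each step replaces one register by an arbitrary polynomial over $K$ in all the registers. At the end, designated working registers must hold the outputs and the borrowed registers must hold their initial values, as polynomial identities in the initial contents.

This covers direct, Winograd and FFT convolution, including pre-transformed weights, recomputation and division by constants. We do not count the program, its constants, or temporaries within a single step.

Let $M^*$ be the least possible $M$. The "overhead" is $M^*-\max(aP,bQ)$.

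### 3.3. Flag Strategy

Fix a flag $V_0\subset\dots\subset V_P$ in $K^P$. Choose a basis of $K^P$ adapted to it, and a basis of $K^Q$ adapted to the chain $\mathcal SV_j$. Convert every input channel to the new basis in place, by elementary row operations.

Now consume the transformed pixels in order, one scalar at a time. Pixel $j$ contributes only to the first $b\dim\mathcal SV_j$ output coordinates. Each scalar is added into the accumulators that are already open, and then opens any new ones it needs. The last new accumulator overwrites the scalar itself. If there is none, the scalar is discarded. Finally, convert the output back to the pixel basis in place.

Memory use can rise only at the first scalar of a pixel, so the best flag has peak

$$\mu=\max\Big\{aP,\ \min_V\max_{1\le j\le P}\big[a(P-j+1)+b\dim\mathcal SV_j-1\big]\Big\}.\tag{1}$$

When $P=Q$, $a=b=f$ and $\mathcal S$ contains the identity, this becomes

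$$\mu=fP+f(e+1)-1,\qquad e=\min_V\max_j\,(\dim\mathcal SV_j-j).\tag{2}$$

We call $e$ the "expansion" of the layer.

**Claim 1.** *Under the assumptions of Section 3.2 the flag strategy is memory-optimal, that is, $M^*=\mu$.*

*Proof.* Let $c$ be the unrelated borrowed data. A correct program computes $F(x,\theta,c)=(T(\theta)x,\theta,c)$. At the origin, the rank of its Jacobian is the number of borrowed registers. The kernel is the input space, and the cokernel is the output space. The second derivative in an input direction $u$ and a weight direction $v$ is $T(v)u$, and its other second derivatives involving $u$ vanish. Lemma 3.1 gives $M\ge\operatorname{width}(\mathcal S\otimes K^{b\times a})$, which is at least $\mu$ by Lemma 3.2. □

Here, for a space $\mathcal A$ of linear maps with a $p$-dimensional domain,

$$\operatorname{width}(\mathcal A)=\min_{\text{flags }U}\ \max_{0\le i\le p}\,(p-i+\dim\mathcal AU_i).$$

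**Lemma 3.1.** *Suppose a program with $N$ registers in total computes a map $F$ on $K^m$. Its steps may be rational functions, provided they are defined along the run from a point $z_0$. Let $J=dF(z_0)$, and let $\mathcal A$ consist of the maps*

$$\ker J\to\operatorname{coker}J,\qquad u\mapsto d^2F(z_0)(u,v)\bmod\operatorname{im}J,$$

*for $v\in K^m$. Then $N\ge\operatorname{rank}J+\operatorname{width}(\mathcal A)$.*

*Proof.* Derivatives are formal and are evaluated along the run from $z_0$. Append steps that clear all registers not holding a coordinate of $F$. Write $F=\Phi_t\circ G_t$, where $G_t:K^m\to K^N$ gives the state after $t$ steps and $\Phi_t$ runs the rest of the program. Put $U_t=\ker dG_t$.

Initially $U_t=0$, and finally $U_t=\ker J$. The chain rule gives $U_t\subseteq U_{t+1}$. A step changes one row of $dG_t$, so the dimension rises by at most one. The distinct $U_t$ therefore form a flag in $\ker J$.

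For $u\in U_t$ and any $v$,

$$d^2F(u,v)=d^2\Phi_t(dG_tu,dG_tv)+d\Phi_t\,d^2G_t(u,v)\in\operatorname{im}d\Phi_t,$$

because the first term is zero. This image also contains $\operatorname{im}J$, so

$$\operatorname{rank}d\Phi_t\ge\operatorname{rank}J+\dim\mathcal AU_t.$$

Sylvester's rank inequality for $J=d\Phi_t\,dG_t$ now gives

$$N\ge\operatorname{rank}dG_t+\operatorname{rank}d\Phi_t-\operatorname{rank}J\ge m-\dim U_t+\dim\mathcal AU_t.$$

Substitute $m=\operatorname{rank}J+\dim\ker J$ and maximize over $t$. □

**Lemma 3.2.** *For $\mathcal A=\mathcal S\otimes K^{b\times a}$, we have $\operatorname{width}(\mathcal A)\ge\mu$.*

*Proof.* Take a flag $(U_i)$ in $K^P\otimes K^a$. The term $i=0$ equals $aP$. Let $\bar U_i\subseteq K^P$ be spanned by the individual channels of the elements of $U_i$. The weights can route any input channel to any output channel, so $\mathcal AU_i=\mathcal S\bar U_i\otimes K^b$. Also $i\le a\dim\bar U_i$.

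Refine the chain $(\bar U_i)$ to a flag $(V_j)$. Given $j\ge1$, take the first $i$ with $\dim\bar U_i\ge j$. Then $V_j\subseteq\bar U_i$ and $i-1\le a(j-1)$. Hence

$$aP-i+\dim\mathcal AU_i\ge a(P-j+1)-1+b\dim\mathcal SV_j.\qquad\square$$

### 3.4. Case: Valid or Zero Padding

Let the input pixels, output pixels and tap offsets be any finite subsets of $\mathbb Z^d$. Let $\lambda$ be a diagonal matrix of positive strides. Set $(S_tx)_u=x_{\lambda u+t}$, read as zero outside the input. This includes valid padding, dilation and kernels of any shape.

While a direct convolution writes output pixel $u$, it holds all outputs up to and including $u$, and all inputs needed by $u$ or a later output. Let $H$ be its peak memory, including the initial $aP$, minimized over output orders.

**Claim 2.** *For every such layer and every field, $H-1\le M^*\le H$.*

*Proof.* Direct convolution is a program, so $M^*\le H$. Conversely, take an optimal flag in (1). For a set $I$ of input pixels, let $\Gamma(I)$ be the set of outputs that depend on some pixel of $I$. Lemma 3.3 gives nested sets $I_j$ of $j$ pixels with $|\Gamma(I_j)|\le\dim\mathcal SV_j$.

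Order the outputs $u$ by the first $j$ for which $u\in\Gamma(I_j)$. While an output with index $j$ is written, no pixel of $I_{j-1}$ is still needed, and all stored outputs lie in $\Gamma(I_j)$. Memory use is at most

$$a(P-j+1)+b|\Gamma(I_j)|\le M^*+1.\qquad\square$$

Order pixels lexicographically, and call the last nonzero pixel of a one-channel image its "leading pixel." Let $\operatorname{lead}(V)$ be the set of leading pixels of the nonzero elements of $V$. Write $i\to u$ if some tap sends every image with leading pixel $i$ to an image with leading pixel $u$.

**Lemma 3.3.** *For any taps and any subspace $V$, we have $|\operatorname{lead}(V)|=\dim V$ and*

$$\dim\mathcal SV\ge\big|\{u: i\to u\text{ for some }i\in\operatorname{lead}(V)\}\big|.$$

*With valid or zero padding, $i\to u$ whenever $u$ depends on $i$.*

*Proof.* The equality follows from an echelon basis. Applying it to $\mathcal SV$ gives the inequality. Now suppose $i=\lambda u+t$ is the leading pixel of $x$. Then $(S_tx)_u=x_i\ne0$. Every $u'>u$ has $\lambda u'+t>i$, so $(S_tx)_{u'}=0$. □

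In the original setting of the herringbone, we can also decide the last register. The herringbone order repeatedly processes a shortest side of the remaining output rectangle, from one end to the other.

**Claim 3.** *For valid padding, stride 1, a $k\times k$ kernel and an $h\times w$ output with $h\ge w$, $M^*$ is exactly one less than the herringbone's peak. If $b>a$ and $\rho=\lfloor\kappa a/(b-a)\rfloor<w$, then*

$$M^*=bhw+ak^2+2\kappa a\rho-(b-a)\rho(\rho+1)-1.\tag{3}$$

*Proof.* We first redo the count for direct convolution, because Equation (2) of Gural & Murmann (2019) needs the correction found by Busoye et al. (2026).

Suppose $m\ge1$ outputs meet $i$ rows and $j$ columns. Dilating them horizontally by the kernel adds at least $\kappa i$ pixels and $\kappa$ columns. Dilating vertically then adds at least $\kappa(j+\kappa)$ pixels. They therefore depend on at least

$$g(m)=m+\kappa\sigma(m)+\kappa^2$$

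inputs, where $\sigma(m)=\min\{i+j: i\le h,\ j\le w,\ ij\ge m\}$.

The herringbone attains $g(m)$ for every $m$. Its unprocessed set is a rectangle with an end segment of one side removed, for which the dilation counts are exact. Moreover, its successive rectangles have the largest area $A(t)$ possible for their semiperimeter $t$. Thus its peak is

$$H=\max_{1\le m\le hw}\,[\,a\,g(m)+b(hw-m+1)\,].$$

Since $g$ is strictly increasing, each output pixel makes some input pixel stale. Its last channel can overwrite a scalar of that pixel. So $M^*\le H-1$, and Claim 2 gives equality.

If $b>a$, the best $m$ with $\sigma(m)=t+1$ is $A(t)+1$, where $A(1)=0$. Its value is

$$bhw+a(\kappa^2+\kappa+1)+\kappa at-(b-a)A(t).$$

Since $A(t+1)-A(t)=\min(\lceil t/2\rceil,w)$, the maximum occurs at $t=2\rho+1$. There $A(t)=\rho(\rho+1)$, which gives (3). □

### 3.5. Case: Reflect or Replicate Padding

These paddings change a tap in $\Theta(n)$ positions. That is the size of a line buffer, so it might be enough to let a transform remove the buffer. We show that it is not. The flag strategy in raster order remains optimal to leading order.

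**Claim 4.** *For a same-size layer with zero, reflect or replicate padding and $n\ge2r+2$,*

$$r(n-2r-1)\le e\le r(n+1).$$

*The overhead is therefore $frn+O(fr^2)$.*

*Proof.* Let $V_j$ be spanned by the first $j$ pixels in raster order. An input affects only outputs within $r$ rows and $r$ columns of it, so $\dim\mathcal SV_j\le j+r(n+1)$.

For the lower bound, put $\Omega=[0,n-r-2]^2$. The bottom and right padding copy only from the last $r+1$ rows and columns. If $x$ has leading pixel $i\in\Omega$, then $\tilde x$ therefore vanishes at every position after $i$. Hence $i\to u$ for every pixel $u$ within $r$ rows and columns of $i$. The center tap also gives $i\to i$ for all pixels $i$.

Take any flag and put $I_j=\operatorname{lead}(V_j)$. By Lemma 3.3, $\dim\mathcal SV_j-j$ is at least the number of pixels of $\Omega\setminus I_j$ within distance $r$ of $I_j\cap\Omega$ along a row or column. The sets $I_j\cap\Omega$ run through the prefixes of an order on $\Omega$. Apply Lemma 3.4 with $m=n-r-1$ and $c=r$. □

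**Lemma 3.4.** *Let $1\le c<m$. Every order on an $m\times m$ grid has a prefix $I$ such that at least $c(m-c)$ cells outside $I$ lie within distance $c$ of $I$ along a row or column.*

*Proof.* Take the first prefix containing $m-c$ cells of some line, say a row. Then at least $m-c$ columns meet $I$, and every column has at least $c$ cells outside $I$. In each column that meets $I$, the $c$ outside cells nearest to $I$ along that column are within distance $c$. □

### 3.6. Case: Circular Padding

Circular padding only adds dependencies, so direct convolution still needs $\Omega(frn)$ extra registers for large $n$. But wrapping destroys the ordering used in Lemma 3.3, and a change of basis now helps.

Assume that the characteristic of $K$ does not divide $n$. Let $\zeta$ be a primitive $n$th root of unity and let $D=[K(\zeta):K]$. Identify one-channel images with

$$R=K[X,Y]/(X^n-1,\,Y^n-1).$$

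After a cyclic shift of the output, the taps multiply by $X^iY^j$ for $0\le i,j\le\kappa$. The ring $R$ is a product of fields $L=K(\alpha,\beta)$, where $\alpha,\beta$ are $n$th roots of unity and $[L:K]\le D$. This splitting underlies polynomial transforms (Nussbaumer & Quandalle, 1978).

Our strategy handles one factor at a time, and orders each factor by degree in $\alpha$ and $\beta$. Within a factor, $\mathcal S$ acts as

$$W=\operatorname{span}\{\alpha^i\beta^j:0\le i,j\le\kappa\}.$$

**Claim 5.** *For a same-size layer with circular padding, over a field whose characteristic does not divide $n$,*

$$\frac{\lfloor D/2\rfloor}{\lceil\sqrt D/\kappa\rceil}\le e\le\min\big\{D-1,\ (2k-1)\sqrt{2D}\big\}.\tag{4}$$

*In particular $e+1=\Theta(\min\{D,k\sqrt D\})$, with absolute constants.*

*Proof.* Concatenate flags of the factors. Completed factors are invariant under the taps, so only the current factor contributes to the expansion. It contributes at most $D-1$, and Lemma 3.5 gives the other upper bound.

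For the lower bound, put $\tau=\lceil\sqrt D/\kappa\rceil$ and $\ell=\tau\kappa+1$. The surjection $X\mapsto\zeta$, $Y\mapsto\zeta^\ell$ identifies one factor $L$ with $K(\zeta)$. There the products $\alpha^i\beta^j$ with $0\le i,j\le\tau\kappa$ are $1,\zeta,\dots,\zeta^{\ell^2-1}$. They span $L$ because $\ell^2\ge D$.

In any flag of $R$, the dimension of $V_j\cap L$ rises by at most one per step. Choose $j$ so that $V=V_j\cap L$ has dimension $\lfloor D/2\rfloor$. Since $V\subseteq WV\subseteq L$, we have $WV\cap V_j=V$. Thus $WV/V$ embeds in $\mathcal SV_j/V_j$, and Lemma 3.6 finishes the proof. □

For $n\ge3$, the fields $\mathbb C$, $\mathbb R$ and $\mathbb Q$ have $D=1$, $2$ and $\varphi(n)$. Equations (2) and (4) then give the circular rows of Table 1.

**Lemma 3.5.** *A field $L=K(\alpha,\beta)$ of degree at most $D$ has a flag whose members all satisfy $\dim WV-\dim V\le(2k-1)\sqrt{2D}$.*

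*Proof.* Order the monomials $X^iY^j$ by total degree and then by $i$. Call a monomial standard if its value in $L$ is outside the span of the values of earlier monomials. There are at most $D$ standard monomials. The order respects multiplication, so divisors of standard monomials are standard.

Suppose $c$ standard monomials have degree $t$, with exponents $(i_p,t-i_p)$ and $i_1<\dots<i_c$. The exponents $(i_p,t-i_q)$ with $p\le q$ give $c(c+1)/2$ distinct standard monomials. Hence $c\le\sqrt{2D}$.

Let $L_t$ be spanned by the values of monomials of degree at most $t$, with $L_{-1}=0$. We have shown that $\dim L_t-\dim L_{t-1}\le\sqrt{2D}$. Refine this chain to a flag. If $L_{t-1}\subseteq V\subseteq L_t$, then $WV\subseteq L_{t+2\kappa}$, which is $2\kappa+1=2k-1$ levels above $L_{t-1}$. □

**Lemma 3.6.** *Let $\tau\ge1$ be an integer. Suppose a field $L$ of degree $D$ over $K$ is spanned by the products $\alpha^i\beta^j$ with $0\le i,j\le\tau\kappa$. Then every $m$-dimensional subspace $V\subseteq L$ satisfies*

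$$\dim WV-m\ge\min(m,D-m)/\tau.$$

*Proof.* For any subspace $Z$ and any $\gamma\in L$, put $Z_i=Z+\gamma Z+\dots+\gamma^iZ$. Multiplication by $\gamma$ maps $Z_i/Z_{i-1}$ onto $Z_{i+1}/Z_i$. So the increments of $\dim Z_i$ never increase.

Let $s=\dim WV-m$ and $Z=V+\beta V+\dots+\beta^{\kappa-1}V$. The $\kappa$ increments from $V$ to $Z+\beta Z\subseteq WV$ sum to at most $s$. The last is the smallest, so

$$\dim\big((Z+\beta Z)/Z\big)\le s/\kappa.$$

We now shrink $Z$ in the $\beta$ direction and grow it in the $\alpha$ direction:

$$Z^-=\{z:\beta^jz\in Z\text{ for }0\le j\le\tau\kappa\},\qquad Z^+=\sum_{i=0}^{\tau\kappa}\alpha^iZ.$$

Given $\beta^{j-1}z\in Z$, the condition $\beta^jz\in Z$ says that a linear map into $(Z+\beta Z)/Z$ vanishes. Imposing these conditions in turn gives $\dim Z^-\ge m-\tau s$.

The space $\sum_{i\le\kappa}\alpha^iZ$ lies in $WV$, so it has dimension at most $m+s$. Its $\kappa$ increments sum to at most $s$, and so does each later block of $\kappa$ increments. Hence $\dim Z^+\le m+\tau s$.

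If $Z^-=0$, then $\tau s\ge m$. Otherwise take a nonzero $z\in Z^-$. The products $\alpha^i\beta^jz$ with $i,j\le\tau\kappa$ lie in $Z^+$ and span $Lz=L$. Then $\tau s\ge D-m$. □

### 3.7. Case: Residual Connections

Consider the block

$$y=x+T(\theta')\,\psi\big(T(\theta)x\big),$$

made of two zero-padded same-size layers and a pointwise activation $\psi$. For $3\times3$ kernels, Gural & Murmann (2019, Appendix C.4) use $3n+2$ extra pixels and give no lower bound.

Put $\ell=r(n+1)$ and compute the hidden pixels in raster order. Add each one into the outputs it affects, then discard it. Each output accumulator starts as a copy of the corresponding input. At hidden pixel $j$ we hold the inputs from $j-\ell$ onward, the outputs up to $j+\ell$, and one hidden pixel. This takes at most $2\ell+2$ extra pixels, which is $2n+4$ for $3\times3$ kernels.

Without the skip connection, the two layers could run one after the other with a single line buffer. The next claim shows that the skip connection forces the second one.

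**Claim 6.** *Let $n>3r$. Let $\psi$ be the identity, or let it be ReLU in the model of Section 4.1. The overhead of the block lies between $2fr(n-3r)+f-1$ and $2fr(n+1)+2f$.*

*Proof.* The upper bound was just described. By Claim 7 it suffices to prove the lower bound for the identity.

We apply Lemma 3.1 at a point where the two layers cancel the skip connection. Let $\mathbf r=(r,r)$. Take $x=0$, $\theta_{\mathbf r}=I$ and $\theta'_{-\mathbf r}=-I$, with all other weights zero. Then $I+T(\theta')T(\theta)$ erases the pixels of $\Omega=[r,n-1]^2$ and keeps the rest. The Jacobian has rank $f(n^2-|\Omega|)$ plus the number of borrowed registers. Its kernel and cokernel are the feature maps on $\Omega$.

For $u$ supported on $\Omega$, the second derivative in a weight direction $(v,v')$ is

$$T(v')T(\theta)u+T(\theta')T(v)u.$$

Restricted to $\Omega$, tap $t$ of $v'$ acts as the zero-padded shift by $t+\mathbf r$. Tap $t$ of $v$ acts as minus the zero-padded shift by $t-\mathbf r$. So $\mathcal A$ is the space of a zero-padded $f$-channel layer on $\Omega$ with offsets

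$$[0,2r]^2\cup[-2r,0]^2.$$

These include every horizontal and vertical offset of length at most $2r$. By Lemmas 3.3 and 3.4, this layer has expansion at least $2r(n-3r)$. Lemmas 3.1 and 3.2 and Equation (2) give

$$M\ge f(n^2-|\Omega|)+f|\Omega|+f\big(2r(n-3r)+1\big)-1.\qquad\square$$

## 4. Implementation Details

Real kernels branch, use fixed-width integers and sometimes divide. We consider each feature separately.

### 4.1. Branches and ReLU

Let the registers hold real numbers, with constants from a subfield $K\subseteq\mathbb R$. Give the machine an unlimited, uncounted memory of bits. It may record there the sign or floor of any polynomial in the registers, and it may choose its next step from what it has recorded.

**Claim 7.** *Suppose such a machine halts with result $F(z)$ for all initial contents $z$ in a set of positive measure, where $F$ is a polynomial map. Then a program of Section 3.2 computes $F$ with the same registers.*

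*Proof.* There are countably many possible finite runs, and the steps of each compute a polynomial map. A polynomial map other than $F$ agrees with $F$ only on a null set. So the steps of some run compute $F$ identically. □

When all inputs and weights are positive, every ReLU acts as the identity. All lower bounds of Section 3 therefore hold for ReLU layers on this machine. The upper bounds also hold, since ReLU is applied in place.

### 4.2. Wraparound Arithmetic

A program modulo $2^B$ can be correct on every input without being a polynomial identity. This does not help once $B\ge3$.

**Claim 8.** *Let $B\ge3$. Claims 2–4 hold for straight-line programs whose steps are integer polynomials modulo $2^B$, and which compute $T(\theta)x$ modulo $2^B$ and restore the borrowed registers for all initial values.*

*Proof.* The upper bounds use no change of basis, so they work over any commutative ring.

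For the lower bounds, let $E$ be a coordinate of the difference between the program's integer polynomial map and the required map. Every value of $E$ is divisible by 8. Let $\mathbf e_i$ denote the unit vectors. Modulo 4, the difference $E(2\mathbf e_i)-E(0)$ is twice the coefficient of $z_i$. For $i\ne j$, the expression

$$E(2\mathbf e_i+2\mathbf e_j)-E(2\mathbf e_i)-E(2\mathbf e_j)+E(0)$$

is, modulo 8, four times the coefficient of $z_iz_j$. Both coefficients are therefore even. Unmixed second derivatives always vanish in characteristic two.

Reduced modulo 2, the program thus computes a polynomial map with the required first and second derivatives at the origin. The lower bound in Claim 1 uses nothing else, so it applies with $K=\mathbb F_2$. □

### 4.3. Division

Now let $K$ be infinite and the weights read-only. Allow steps to use $1/q(\theta)$ for one nonzero polynomial $q$, so that the program is valid wherever $q(\theta)\ne0$.

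By Gaussian elimination, any $m\times m$ matrix over the field $K(\theta)$ can be applied in place by $O(m^2)$ updates $z_i\leftarrow c\,z_i+c'z_j$. Pad $T(\theta)$ with zeros to a square matrix, and let $q$ be a common denominator of the coefficients. Every layer then has overhead zero. Hence no information count can explain the bounds of Section 3.

For zero padding this can be done at a constant multiple of the direct operation count, but only with a divisor whose degree grows with the depth.

**Claim 9.** *Consider a zero-padded same-size layer with $n\ge2r+2$, in the model of this section.*

*(a) If $\deg q\le\delta<f$, the overhead is at least $(f-\delta)\,r(n-2r-1)$.*

*(b) For a suitable $q$, the overhead is zero and $O(k^2f^2n^2)$ updates suffice, with coefficients precomputed from the weights.*

*Proof.* (a) Some monomial of $q$ involves at most $\delta$ weights. Choose $\delta$ input channels and $\delta$ output channels that cover them, and set all weights outside this block to zero. The restriction of $q$ is a nonzero polynomial. So is the determinant of the block's convolution, as a permutation matrix in the center tap shows. Choose $\theta_0$ where neither vanishes.

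Apply Lemma 3.1 at $(0,\theta_0)$. The block contributes $\delta n^2$ to the rank, and $\mathcal A$ is the space of the same layer with $f-\delta$ channels. Lemma 3.2, Equation (2) and Claim 4 give the bound.

(b) We use the elimination behind marching methods (Bank & Rose, 1977). Let $z_1$ hold the inputs in $\Omega=[r,n-1]^2$ and $z_2$ the other inputs. Split the outputs into $\Omega-\mathbf r$ and the rest. This divides $T(\theta)$ into blocks $T_{ij}$.

In raster order, $T_{11}$ is block triangular with diagonal blocks $\theta_{\mathbf r}$. Both it and its inverse can be applied in place by substitution, in $O(k^2f^2n^2)$ updates. Perform

$$\begin{aligned}
z_1&\leftarrow T_{11}z_1+T_{12}z_2,\\
z_1&\leftarrow T_{11}^{-1}z_1,\\
z_2&\leftarrow(T_{22}-T_{21}T_{11}^{-1}T_{12})z_2+T_{21}z_1,\\
z_1&\leftarrow T_{11}z_1.
\end{aligned}$$

The result is $T(\theta)x$. The only dense matrix, in the third line, has order at most $2rfn$, so Gaussian elimination applies it within the same bound. □

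## 5. Case Study

### 5.1. The 2KB MNIST Network

Table 2 evaluates (3) on the three $3\times3$ layers deployed by Gural & Murmann (2019).

*Table 2.* Registers needed for each layer.

| Layer | Herringbone | Division-free minimum | With division |
|---|---|---|---|
| $14^2\times1\to12^2\times5$ | 729 | 728 | 720 |
| $12^2\times5\to10^2\times8$ | 869 | 868 | 800 |
| $10^2\times8\to8^2\times11$ | 846 | 845 | 800 |

The peak of 869 four-bit values matches the 434.5 bytes that they report. It lies 69 registers above the larger feature map of that layer. An exact division-free method can recover only one of those 69, however long it runs.

### 5.2. Discussion

For valid and zero padding, the practical message is that transform methods may reduce arithmetic but cannot meaningfully reduce the activation peak. For circular padding they can, and the saving depends on the number system. With $n$ prime and a fixed kernel and depth, the overhead is of order $n$ for direct convolution, $\sqrt n$ with rational constants, and $1$ with real constants.

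The model has limits. It charges one register per scalar, although partial sums and transformed values may need more bits than quantized activations. The lower bounds concern exact evaluation with variable weights. They do not cover approximation, bit-level recoding of quantized activations, or fusion beyond the residual block. We make no running-time claim for Claim 5. The program in Claim 9(b) needs a large table of coefficients and may be numerically unstable.

## 6. Conclusion

We expressed the minimum memory of an exact division-free convolution in terms of how its taps expand subspaces. With valid or zero padding, subspaces expand at least as fast as sets of pixels, so the herringbone's optimality extends to transform methods up to one register. Reflect and replicate padding still require a line buffer, and a two-layer residual block requires two. Circular padding is the exception: for fixed kernel size and depth, its overhead grows as the square root of the degree of the $n$th roots of unity over the constants.
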